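# Power-Delay Tradeoff with Perfect Prediction under I.I.D. Randomness: A Short Proof by Weak Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Cheung, Huang, and Huang proposed the predictive algorithm P-ENSRA for integrated cellular and Wi-Fi networks, and bounded its average power and backlog. Their proof uses four lemmas and an imported theorem on the existence of optimal stationary randomized policies. We give a short, self-contained proof of the same bounds with the same constants. The assumptions are theirs: i.i.d. randomness, bounded arrivals, rates and power, traffic with slack inside the capacity region, and exact prediction and optimization over each window. The proof compares P-ENSRA on each sample path with its non-predictive version ENSRA, and then applies weak duality. It needs no stationary policy and no strong duality. A few more lines show that, for a fixed window size and any fixed control parameter $\theta\ge0$, P-ENSRA has power within $O(1/V)$ of the optimum and backlog $O(V)$, where $V$ is the weight on power.

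## I. Introduction

A mobile operator can save energy by holding traffic until a user has a good channel or reaches a Wi-Fi network. The saving costs delay, and a forecast helps the operator decide when to wait. Yu *et al.* in [1] studied this tradeoff through two algorithms. ENSRA optimizes one frame at a time, while P-ENSRA optimizes a whole window of predicted frames. This paper concerns their main theorem [1, Theorem 2], which bounds the power and backlog of P-ENSRA under i.i.d. randomness and exact prediction.

A proof has to overcome two obstacles. First, the benchmark is a minimum over all stabilizing algorithms, and these may depend on the history in any way. Second, the backlogs of P-ENSRA inside a window depend on future events, so they need not be independent of the next frame's randomness. The proof in [1] handles both by comparison with an optimal stationary randomized policy, whose existence it takes from [2].

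We first bound the expected minimum cost of one frame at a *fixed* backlog vector. A minimum is at most the cost of whatever a stabilizing algorithm does, so averaging over time is enough. The algorithm never has to be converted into a stationary one.

We then restart ENSRA at each window from the backlog of P-ENSRA. Its schedule is among those over which P-ENSRA minimizes. It also pays exactly the minimum cost in each frame, at a backlog that is independent of that frame's randomness. Table I compares the two proofs.

**Table I. Steps in the two proofs**

| Step | Proof in [1] | This paper |
|---|---|---|
| Queue dynamics | Conditional drift, frozen backlogs, window drift (Lemmas 1–3) | One squaring per frame (Lemma 1) |
| Benchmark | Existence of an optimal stationary randomized policy, cited from [2] | Time average of one scalar inequality (Lemma 2) |
| Prediction | Comparison with that policy in conditional expectation (Lemma 4) | Comparison with ENSRA on each sample path |

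Under the assumptions of [1], stated in Sections II, III, and V-A, we obtain the following.

- *A self-contained proof:* Both performance theorems of [1] follow from two elementary lemmas and one chain of inequalities. The constants are unchanged, and traffic shifted to the boundary of the capacity region is covered.
- *Bounds for every $\theta\ge0$:* For fixed $\theta$ and window size, the same chain gives an $[O(1/V),O(V)]$ tradeoff relative to the true optimum. This includes $\theta=0$, for which [1] notes the difficulty of proving a backlog bound.

The ingredients have clear precedents. The multi-slot queue estimate in Lemma 1 is standard; see Georgiadis *et al.* in [3], and Neely in [4] for drift on sample paths. Huang and Neely in [5] gave the closest analysis. They bounded the drift of non-predictive max-weight by a dual function, under the more general Markovian randomness. They derived their dual bounds from a strong duality theorem, proved with Carathéodory's theorem, and from an assumed stationary policy with slack. Neely in [6] gave a short drift-plus-penalty analysis that takes the characterization of the optimum from [2]. In [7], he constructed nearly optimal stationary policies from the conditional law of the action in a randomly chosen slot. Lemma 2 applies that time averaging to a single number, which makes the construction unnecessary.

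Balseiro *et al.* in [8] used weak duality alone, together with independence, for online allocation with budgets. Lemma 2 is the queueing counterpart of their step. Bounding an optimized plan by the cost of a base policy is familiar from rollout [9] and model predictive control [10]. Our contribution is to combine these ideas so that the stationary-policy theory drops out of the theorem of [1]. We know of no earlier proof of that theorem other than the original.

Sections II and III give the model and the benchmark. Sections IV and V state the results without and with prediction, and Section VI concludes. All proofs are in the Appendix and rely on no cited result.

## II. System Model

We use the model of [1] and record the properties that the proof needs. For a nonnegative vector $\mathbf q$, we write $|\mathbf q|=\sum_l q_l$.

### A. Two-timescale operations

An operator serves $L$ users in slots $t=0,1,\ldots$. Frame $k$ is the set of slots $\mathcal T_k=\{kT,\ldots,kT+T-1\}$. Let $\sigma_k$ collect the users' locations and channel conditions in frame $k$.

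The *operation* $\beta_k\in\mathcal B(\sigma_k)$ consists of a network selection for the frame, and a subchannel and power allocation for each of its slots. The feasible set $\mathcal B(\sigma_k)$ expresses the coverage, subchannel, and power constraints. It depends on neither the arrivals nor the backlogs.

### B. Rates, power, and traffic

The pair $(\sigma_k,\beta_k)$ determines, in each slot of frame $k$, the rate $r_l(t)\in[0,r_{\max}]$ offered to user $l$. The operation also determines the total power in each slot, which lies in $[0,P_{\max}]$. User $l$ receives new traffic $A_l(t)\in[0,A_{\max}]$.

We denote the averages of these quantities over frame $k$ by
$$
\boldsymbol\mu_k=\boldsymbol\mu(\sigma_k,\beta_k),\qquad p_k=p(\beta_k),\qquad \mathbf a_k .
$$

In [1], the feasible sets are nonempty and compact, and the rates and power are continuous in the operation. Hence the minima below are attained. Ties are broken by a measurable rule that uses only the information available at the time.

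### C. Randomness

Let $\omega_k$ consist of $\sigma_k$ and all arrivals in frame $k$. We assume that $\omega_0,\omega_1,\ldots$ are i.i.d., and allow any dependence within a frame. The mean arrival vector is $\boldsymbol\lambda=\mathbb E\,\mathbf a_k$.

## III. Problem Formulation

The backlogs start from $\mathbf Q(0)=\mathbf 0$ and obey
$$
Q_l(t+1)=[Q_l(t)-r_l(t)]^+ + A_l(t). \tag{1}
$$
Put $\mathbf q_k=\mathbf Q(kT)$. The performance measures are
$$
P_{av}=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\,p_k,
\qquad
Q_{av,T}=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E|\mathbf q_k| .
$$
The terms are nonnegative, so restricting $K$ to the multiples of a fixed integer changes neither limit superior.

An *algorithm* is any random sequence of feasible operations. It is *stable* if $Q_{av}$, the limit superior of the average of $\mathbb E|\mathbf Q(t)|$ over all slots, is finite. Since $Q_l(kT+j)\le Q_l(kT)+jA_{\max}$, we have
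$$
Q_{av}\le Q_{av,T}+\tfrac{T-1}{2}LA_{\max}. \tag{2}
$$
Thus it suffices to bound $Q_{av,T}$. Let $P^*_{av}$ be the infimum of $P_{av}$ over stable algorithms.

Call a pair $(\boldsymbol\lambda',P')$ *achievable* if some algorithm is stable with average power $P'$ under some nonnegative arrival process with $\mathbb E\,\mathbf a'_k=\boldsymbol\lambda'$ for all $k$. The law of the locations and channels stays the same. Let $\Gamma$ be the closure of the set of achievable pairs. The capacity region $\Lambda$ is the closure of the set of their first components. As in [1], we assume that
$$
\boldsymbol\lambda+\eta\mathbf 1\in\Lambda\quad\text{for some }\eta>0. \tag{3}
$$

For $\theta\in[0,\eta]$, the least power needed to carry the traffic $\boldsymbol\lambda+\theta\mathbf 1$ is
$$
P(\theta)=\min\{P':(\boldsymbol\lambda+\theta\mathbf 1,P')\in\Gamma\}.
$$
This set is nonempty for $\theta=\eta$, by (3) and the compactness of $[0,P_{\max}]$. It is then nonempty for smaller $\theta$, because scaling down each user's arrivals while keeping the operations preserves stability. By definition,
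$$
P(0)\le P^*_{av},\qquad P(\theta)\le P_{\max}. \tag{4}
$$

Taking the closure gives $P(\theta)$ a meaning on the boundary of $\Lambda$. Omitting the closure, or admitting fewer algorithms or arrival processes, could only increase $P(\theta)$. Our bounds therefore hold under those conventions too.

## IV. Scheduling Without Prediction

### A. The ENSRA algorithm

Fix $V>0$ and $\theta\ge0$. Consider a frame with initial backlog $\mathbf q$ and randomness $\omega$, whose locations and channels are $\sigma$ and whose average arrival vector is $\mathbf a$. Define the frame cost and its minimum by
$$
c_\theta(\mathbf q,\omega,\beta)=Vp(\beta)+\mathbf q\cdot\bigl(\mathbf a+\theta\mathbf 1-\boldsymbol\mu(\sigma,\beta)\bigr),
\qquad
g_\theta(\mathbf q,\omega)=\min_{\beta\in\mathcal B(\sigma)}c_\theta(\mathbf q,\omega,\beta).
$$

**Algorithm 1 (ENSRA [1]).** At the start of frame $k$, observe $\mathbf q_k$ and $\sigma_k$. Choose $\beta_k\in\mathcal B(\sigma_k)$ to minimize $Vp(\beta)-\mathbf q_k\cdot\boldsymbol\mu(\sigma_k,\beta)$.

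The remaining part of $c_\theta$ does not involve $\beta$. Hence ENSRA attains $g_\theta(\mathbf q_k,\omega_k)$ for every $\theta$.

### B. Performance analysis of ENSRA

Let
$$
B=\tfrac12TL\,(A_{\max}^2+r_{\max}^2),
$$
which is the constant $B_2$ of [1]. The first lemma concerns only the queue dynamics.

**Lemma 1.** *For every algorithm, every sample path, and every $K\ge1$,*
$$
\sum_{k<K}\mathbf q_k\cdot(\boldsymbol\mu_k-\mathbf a_k)\le KB .
$$

The second lemma is weak duality, with $\mathbf q$ as the multiplier.

**Lemma 2.** *Under the model of Section II and condition (3), every deterministic $\mathbf q\ge\mathbf 0$ and every $\theta\in[0,\eta]$ satisfy*
$$
\mathbb E\,g_\theta(\mathbf q,\omega_0)\le VP(\theta).
$$

Together they give the first theorem of [1].

**Theorem 1** ([1, Theorem 1])**.** *Under the model of Section II and condition (3), for every $V>0$,*
$$
P_{av}^{\textsf{ENSRA}}\le P^*_{av}+\frac BV,
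\qquad
Q_{av,T}^{\textsf{ENSRA}}\le\frac{B+VP_{\max}}{\eta}.
$$

We obtain it as the one-frame case of Theorem 2.

## V. Scheduling With Prediction

### A. Prediction model

Fix a window size $W\ge1$. Window $h$ consists of the frames $hW,\ldots,hW+W-1$. When it begins, the operator learns $\omega_k$ exactly for these frames, and learns nothing about later ones.

### B. The P-ENSRA algorithm

**Algorithm 2 (P-ENSRA [1]).** At the start of window $h$, choose feasible operations for all its frames to minimize
$$
\sum_{k=hW}^{hW+W-1}c_\theta(\mathbf q_k,\omega_k,\beta_k). \tag{5}
$$
Here $\mathbf q_{hW}$ is the current backlog, and the later $\mathbf q_k$ are generated from it by (1) under the candidate operations.

Expression (5) is the objective of [1] divided by $T$. For $W=1$, it has the same minimizers as the objective of ENSRA, whatever the value of $\theta$.

### C. Performance analysis of P-ENSRA

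**Theorem 2** ([1, Theorem 2], with its finite-horizon form)**.** *Assume the model of Section II, condition (3), and exact prediction. Let $V>0$, $W\ge1$, and $\theta\in[0,\eta]$. For every positive multiple $K$ of $W$, P-ENSRA satisfies*
$$
\frac1K\sum_{k<K}\mathbb E\bigl\{Vp_k+\theta|\mathbf q_k|\bigr\}\le B+VP(\theta). \tag{6}
$$
*In particular, for every $\theta\in(0,\eta]$,*
$$
P_{av}^{\textsf{P-ENSRA}}\le P(\theta)+\frac BV,
\qquad
Q_{av,T}^{\textsf{P-ENSRA}}\le\frac{B+VP(\theta)}{\theta}. \tag{7}
$$

The bounds of [1] on the backlog averaged over all slots follow from (2).

### D. Comparison with ENSRA

The power bound in (7) tends to $P(\theta)$ as $V$ grows, and this may exceed $P^*_{av}$. The backlog bound diverges as $\theta\to0$. The next theorem removes both differences from Theorem 1, at the price of a constant that grows with the window size. It is not needed for Theorem 2.

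**Theorem 3.** *Assume the model of Section II, condition (3), and exact prediction. Let $C=\frac12(W-1)TLr_{\max}$. For all $V>0$, $W\ge1$, and $\theta\ge0$,*
$$
P_{av}^{\textsf{P-ENSRA}}\le P^*_{av}+\frac{B+\theta C}{V},
\qquad
Q_{av,T}^{\textsf{P-ENSRA}}\le\frac{B+VP_{\max}+|\theta-\eta|\,C}{\eta}.
$$

Thus stability requires neither a positive $\theta$ nor knowledge of $\eta$. The choice of $\theta$ may still affect the actual performance, as the simulations in [1] suggest.

## VI. Conclusion

We proved the power and backlog bounds of [1] from a quadratic queue estimate, weak duality, and a comparison of P-ENSRA with ENSRA inside each window. The same comparison gave an $[O(1/V),O(V)]$ tradeoff for every fixed $\theta\ge0$ and $W$. Like the theorems of [1], these results assume i.i.d. randomness, exact prediction, and exact minimization. They do not cover the approximate algorithm GP-ENSRA of [1], and they do not quantify the gain from prediction.

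## Appendix

### A. Proof of Lemma 1

Fix a user and a frame $k$. Let $q$, $\hat q$, $a$, $\mu$ be that user's entries of $\mathbf q_k$, $\mathbf q_{k+1}$, $\mathbf a_k$, $\boldsymbol\mu_k$. Postponing all arrivals to the end of the frame can only increase the final backlog, so
$$
\hat q\le[q-T\mu]^++Ta .
$$
Formally, this follows from (1) by induction over the slots, using $[[x]^++y-z]^+\le[x-z]^++y$ for $y,z\ge0$.

Squaring and using $[q-T\mu]^+\le q$ gives $\hat q^2\le(q-T\mu)^2+2Tqa+T^2a^2$. Equivalently,
$$
q(\mu-a)\le\frac{q^2-\hat q^2}{2T}+\frac T2\,(a^2+\mu^2).
$$
Sum over the users and over $k<K$. The first terms on the right telescope to a nonpositive number because $\mathbf q_0=\mathbf 0$. The second terms total at most $KB$. $\square$

### B. Proof of Lemma 2

Put
$$
\varphi=\mathbb E\min_{\beta\in\mathcal B(\sigma_0)}\bigl\{Vp(\beta)-\mathbf q\cdot\boldsymbol\mu(\sigma_0,\beta)\bigr\},
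$$
so that $\mathbb E\,g_\theta(\mathbf q,\omega_0)=\varphi+\mathbf q\cdot(\boldsymbol\lambda+\theta\mathbf 1)$.

Take an achievable pair $(\boldsymbol\lambda',P')$, and mark the quantities of an algorithm achieving it with primes. Its operations are feasible, so $\varphi\le\mathbb E\{Vp'_k-\mathbf q\cdot\boldsymbol\mu'_k\}$ for every $k$. Dropping the positive part in (1) gives $T\sum_{k<K}(\mathbf a'_k-\boldsymbol\mu'_k)\le\mathbf q'_K$ entrywise. Averaging over $k<K$, we obtain
$$
\varphi+\mathbf q\cdot\boldsymbol\lambda'\le\frac VK\sum_{k<K}\mathbb E\,p'_k+\frac{\mathbf q\cdot\mathbb E\,\mathbf q'_K}{KT}.
$$

Since $|\mathbf Q'(t)|\ge|\mathbf q'_K|-TLr_{\max}$ for $t\in\mathcal T_K$, stability rules out $\mathbb E|\mathbf q'_K|\to\infty$. The last term therefore tends to zero along a subsequence, and
$$
\varphi+\mathbf q\cdot\boldsymbol\lambda'\le VP'.
$$
This inequality passes to the closure $\Gamma$, which contains $(\boldsymbol\lambda+\theta\mathbf 1,P(\theta))$. $\square$

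### C. Proof of Theorems 1 and 2

Let $\mathbf q_k$ and $\beta_k$ be the backlogs and operations of P-ENSRA. In each window $h$, also run ENSRA on the same randomness, starting from $\tilde{\mathbf q}_{hW}=\mathbf q_{hW}$. Let $\tilde{\mathbf q}_k$ be its backlog at the start of frame $k$ of that window.

This run is feasible for (5), and its cost in frame $k$ is $g_\theta(\tilde{\mathbf q}_k,\omega_k)$. For $K$ a multiple of $W$, Lemma 1 and then the optimality of P-ENSRA in each window give
$$
\sum_{k<K}\bigl(Vp_k+\theta|\mathbf q_k|\bigr)
\;\le\;KB+\sum_{k<K}c_\theta(\mathbf q_k,\omega_k,\beta_k)
\;\le\;KB+\sum_{k<K}g_\theta(\tilde{\mathbf q}_k,\omega_k). \tag{8}
$$

The vector $\mathbf q_{hW}$ depends only on earlier windows, and ENSRA does not look beyond its current frame. Hence $\tilde{\mathbf q}_k$ is a bounded function of $\omega_0,\ldots,\omega_{k-1}$, and is independent of $\omega_k$. Conditioning on it and applying Lemma 2 gives $\mathbb E\,g_\theta(\tilde{\mathbf q}_k,\omega_k)\le VP(\theta)$. Taking expectations in (8) proves (6). Dropping either nonnegative term on the left of (6) proves (7).

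For Theorem 1, note that ENSRA is P-ENSRA with $W=1$ for every $\theta$. Apply (6) with $\theta=0$ and with $\theta=\eta$, and use (4). $\square$

### D. Proof of Theorem 3

Inequality (8) holds for every $\theta\ge0$. For $\varepsilon\in[0,\eta]$, substitute $g_\theta(\mathbf q,\omega)=g_\varepsilon(\mathbf q,\omega)+(\theta-\varepsilon)|\mathbf q|$ into it:
$$
\sum_{k<K}\bigl(Vp_k+\varepsilon|\mathbf q_k|\bigr)
\le KB+\sum_{k<K}g_\varepsilon(\tilde{\mathbf q}_k,\omega_k)
+(\theta-\varepsilon)\sum_{k<K}\bigl(|\tilde{\mathbf q}_k|-|\mathbf q_k|\bigr).
$$

The two runs agree at the start of each window and receive the same arrivals. By (1), the gap between a user's two backlogs grows by at most $r_{\max}$ per slot. So for $k=hW+w$ with $0\le w<W$, the totals $|\tilde{\mathbf q}_k|$ and $|\mathbf q_k|$ differ by at most $wTLr_{\max}$. The average of this bound over a window is $C$. Taking expectations as in Appendix C yields
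$$
\frac1K\sum_{k<K}\mathbb E\bigl\{Vp_k+\varepsilon|\mathbf q_k|\bigr\}\le B+VP(\varepsilon)+|\theta-\varepsilon|\,C .
$$
By (4), the choice $\varepsilon=0$ gives the power bound, and $\varepsilon=\eta$ gives the backlog bound. $\square$
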